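# Automatic differentiation of analytic iterative processes: the optimal spectral condition

Claude

*Autonomous unpublished manuscript*

Gilbert proved that automatic differentiation of a convergent fixed point iteration is asymptotically correct when the Jacobian at the limit has spectral radius less than one. We show that, for real analytic iterations, it is enough that the eigenvalues of modulus one be real and algebraically simple, provided one excludes a set of parameters contained in countably many Lipschitz hypersurfaces. No rate of convergence is assumed, and the limit need not be stable or isolated. The condition is optimal: every other matrix is the Jacobian of a convergent analytic iteration whose derivatives diverge at every parameter. For $C^\infty$ iterations, the optimal condition is that no eigenvalue have modulus one.

Key words: automatic differentiation, iterative process, center manifold, blow-up, sublinear convergence.

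## 1 Introduction

Suppose that a program approximates a function $y_*(u)$ of a parameter $u\in\mathbb R^p$ by the iterations

$$y_{k+1}(u)=\Phi(y_k(u),u)\in\mathbb R^q,\qquad k\ge0. \tag{1}$$

Automatic differentiation of $k$ iterations returns $y_k'(u)$. One would like the convergence of $y_k(u)$ to entail that of $y_k'(u)$ to $y_*'(u)$. Gilbert [11, Proposition 1] proved this when $\Phi'$ is Lipschitz continuous and the matrix $A(u)=\Phi_y'(y_*(u),u)$ has spectral radius

$$\rho(A(u))<1. \tag{2}$$

His result has been extended to secant methods [12], to the reverse mode [9], to iteration-dependent maps [3, 17] and to nonsmooth maps [4]. The transient phase is analyzed in [16]. These works all keep a contraction hypothesis. Without one, particular algorithms have been treated. Pauwels and Vaiter [18] handle the Sinkhorn–Knopp algorithm, where a line of fixed points produces a simple eigenvalue 1 but convergence is still linear. A degenerate convex model problem is considered in [2].

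We determine exactly how far (2) can be relaxed, as a condition on the matrix $A(u)$, if a null set of parameters may be neglected. For analytic $\Phi$, the answer is:

$$\text{every eigenvalue of modulus one is real and algebraically simple.} \tag{3}$$

Thus $1$ and $-1$ may both be eigenvalues, and there may be any number of eigenvalues outside the unit disc. Under (3), the implicit function theorem need not apply, and the error in the iterates can be as large as $1/\log k$.

In Section 2, Proposition 1 shows that (3) is sufficient, and Proposition 2 that it is necessary. Compared with [11], we assume analyticity and allow exceptional parameters. Neither restriction can be removed. Section 3 treats the gradient and Levenberg–Marquardt methods on analytic problems with at most two neutral directions, without convexity. Section 4 discusses practical consequences.

The proof borrows classical tools from local dynamics:

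- center manifolds with asymptotic phase [13, 14], and their comparison with the Lyapunov–Schmidt reduction [8];
- the iterated tangents of a trajectory [7];
- the blow-up of planar maps tangent to the identity [10, 1], in particular the use of Seidenberg's theorem on the formal generator [5].

Reduced forms like those of Lemma 3 are studied in the holomorphic setting in [1, 15]. What we add is a comparison between orbits with different parameters and different limits, which requires no resolution of singularities in families.

## 2 The Largest Spectral Class of Safe Iterative Processes

A subset of $\mathbb R^p$ is *thin* if it is contained in countably many Lipschitz hypersurfaces. Thin sets have measure zero, and they are countable when $p=1$.

For functions on a subset $E$ of a Euclidean space, we write $f_k\Rightarrow f$ if $f_k\to f$ pointwise and $E$ is a countable union of *pieces*, on each of which $f$ is Lipschitz and the Lipschitz constant $\operatorname{Lip}(f_k-f)$ tends to zero. The *center space* of a matrix is its real spectral subspace for the eigenvalues of modulus one.

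**Proposition 1.** *Let $\Phi$ be real analytic on an open set $\Omega\subset\mathbb R^q\times\mathbb R^p$, and let $y_0$ be differentiable on an open set $U\subset\mathbb R^p$. Let $E$ be the set of $u\in U$ for which the sequence (1) is well defined, converges to a point $y_*(u)$ with $(y_*(u),u)\in\Omega$, and $A(u)$ satisfies (3). Then*

*(i) $y_k\Rightarrow y_*$ on $E$;*

*(ii) for all $u\in E$ outside a thin set, $y_k'(u)$ converges, and its limit is $y_*'(u)$ whenever $y_*$ is defined near $u$ and differentiable at $u$.*

*If $\Phi$ is only $C^\infty$, the same holds on the part of $E$ where $A(u)$ has no eigenvalue of modulus one.*

**Proof.** We reduce the iteration to a center manifold of dimension at most two. We then change variables along each orbit until one of two model iterations appears.

### Step 1. Preliminary reductions

We first deduce (ii) from (i). Let $S$ be a piece. Call *tangent directions* at $u\in S$ the limits of $(u_n-u)/\|u_n-u\|$ with $u_n\to u$ in $S$. For such a direction $v$,

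$$\|(y_k'(u)-y_l'(u))v\|\le\operatorname{Lip}_S(y_k-y_l).$$

The same holds with $y_*$ in place of $y_l$ if $y_*'(u)$ exists. This proves (ii) wherever the tangent directions span $\mathbb R^p$.

At any other $u\in S$, there are a unit vector $e$ in a fixed countable dense set and a rational $\delta>0$ such that $|e^\top(u'-u)|\le\frac12\|u'-u\|$ for all $u'\in S$ within $\delta$ of $u$. The points with given $(e,\delta)$ in a set of diameter less than $\delta$ lie on a Lipschitz graph over $e^\perp$. These points therefore form a thin set.

To prove (i), call a map *countably Lipschitz* if it is Lipschitz on each member of a countable cover of its domain. Differentiable maps have this property. The relation $f_k\Rightarrow f$ obeys three rules.

(a) It can be checked on a countable cover, and separately for even and odd $k$. It is preserved by a countably Lipschitz substitution in the argument.

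(b) It implies $\pi\circ f_k\Rightarrow\pi\circ f$ if $\pi$ is $C^1$ near the values of $f$. Indeed, take bounded pieces that $f$ maps into small balls. The convergence is uniform there, and the claim follows from the mean value formula and the uniform continuity of $\pi'$.

(c) Suppose that each $f_k$ is countably Lipschitz, and that $f_k(\omega)-f(\omega)\Rightarrow0$ *as a function of the pair* $(\omega,f(\omega))$. Then $f_k\Rightarrow f$. Indeed, on a piece and for one large $k$, the differences between two points satisfy
$$\|\Delta f\|\le\|\Delta f_k\|+\tfrac12(\|\Delta\omega\|+\|\Delta f\|).$$
Hence $f$ is countably Lipschitz, and (a) applies.

A *system* is a recursion $c_{k+1}=R(c_k,\theta)$, where $R$ is at least $C^1$ on an open set and $\theta$ is a finite-dimensional parameter. A set of orbits converging in the domain of $R$ is *good* if $c_k\Rightarrow c_*$ as functions of $(c_0,\theta)$. Sets of constant orbits are good. To prove that a set is good, we may split it into countably many subsets and apply the following operations to each.

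- **(O1)** Discard finitely many initial terms.
- **(O2)** Replace $c_k$ by $c_k-c_*$ and append $c_*$ to $\theta$. This is justified by (c).
- **(O3)** Substitute $c_k=\pi(\tilde c_k,\theta)$, where $\pi$ is $C^1$, $\tilde c_k$ is a convergent orbit of another system, and $\tilde c_0$ is a differentiable function of $(c_0,\theta)$. This is justified by (a) and (b).
- **(O4)** Replace the system by any other having the given sequences among its orbits.

We use (O4) for divisions. Suppose that, for the parameter of each orbit considered, a function is divisible near the limit by a power $x^j$ of a coordinate. Taylor's integral remainder then defines a quotient for *all* nearby parameters, at the cost of $j$ derivatives, and this quotient is the true one along the tail of each orbit. So divisibility need only be checked for one parameter at a time.

Put $\Psi(y,u)=\Phi(\Phi(y,u),u)$. By (a) and (b), it suffices to prove that the even subsequences of our orbits form a good set for $\Psi$. Until the end of the proof, $y_k$ denotes such a subsequence. At its limit, the center space has dimension $d\le2$, and $\Psi_y'$ is the identity on it.

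### Step 2. Reduction to a center manifold

**Lemma 1.** *Let $\Psi$ be $C^\infty$, with $\Psi(y^\circ,u^\circ)=y^\circ$. Let $\mathrm{pr}:\mathbb R^q\to\mathbb R^d$ be a coordinate projection that is bijective on the center space of $\Psi_y'(y^\circ,u^\circ)$, and let $2\le r<\infty$. There are a neighborhood $\mathcal N$ of $(y^\circ,u^\circ)$ and local $C^r$ maps $\sigma,R$ with*

$$\mathrm{pr}\,\sigma(c,u)=c,\qquad \Psi(\sigma(c,u),u)=\sigma(R(c,u),u), \tag{4}$$

*having the following property. To each orbit that stays and converges in $\mathcal N$ corresponds an orbit $c_k$ of $R$, defined for large $k$. Each $c_k$ is Lipschitz in $(y_0,u)$, and both $y_k-\sigma(c_k,u)$ and its Lipschitz constant tend to zero geometrically. If the center space at the limit has dimension $d$, then $\sigma(\cdot,u)$ is tangent to it.*

**Proof.** Let $w=(y,u)$ and $T(w)=(\Psi(w),u)$. Choose $\tau<1<\kappa$, with $\tau\kappa^3<1$, so that the eigenvalues of $T'(y^\circ,u^\circ)$ off the unit circle have modulus below $\tau$ or above $\kappa$.

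We use the center manifold theorem in its usual global form [13, 14]. Once the nonlinear part of $T$ is cut off outside a small enough ball, $T$ has an invariant $C^r$ graph over its center space, tangent to that space at the fixed point. The derivatives of the graph function are bounded, and the first one is as small as desired. In coordinates $(\xi,\eta)$ that flatten this graph,

$$T(\xi,\eta)=\big(T_c(\xi)+B_1(\xi,\eta)\eta,\ B_2(\xi,\eta)\eta\big).$$

Here $B_1,B_2$ are bounded and Lipschitz, and $B_2$ is uniformly close to the noncentral part of $T'(y^\circ,u^\circ)$. In a suitable norm, $T_c^{-1}$ is $\kappa$-Lipschitz, and it has a bounded second derivative. The cutoff leaves $u$ invariant. Near the fixed point the graph can be written $y=\sigma(c,u)$, which gives (4).

We also use the Lyapunov–Perron estimate. Suppose that each eigenvalue of a matrix $M$ has modulus below $t$ or above $\max(t,1)$, and that $\sup\|M_k-M\|$ is small enough. Then every bounded solution of $v_{k+1}=M_kv_k+g_k$ satisfies

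$$\sup_k t^{-k}\|v_k\|\le C\big(\|v_0\|+\sup_k t^{-k}\|g_k\|\big).$$

Indeed, variation of constants, forward on the first spectral subspace and backward on the second, exhibits $v$ as the fixed point of a map that contracts for both weights $t$ and $\max(t,1)$.

Consider the orbits that stay in a small ball $\mathcal N$. Apply the estimate in turn to $\eta_k$, to the difference of two orbits, and to the difference of their $\eta$-components. This gives

$$\|\eta_k\|\le C\tau^k,\qquad \operatorname{Lip}w_k\le C\kappa^k,\qquad \operatorname{Lip}\eta_k\le C(\tau\kappa)^k.$$

The defect $e_k=\xi_{k+1}-T_c(\xi_k)$ obeys the same bounds as $\eta_k$. Define

$$\bar\xi_k=\lim_{i\to\infty}T_c^{k-i}(\xi_i)=\xi_k+\sum_{i\ge k}\big[T_c^{k-i-1}(\xi_{i+1})-T_c^{k-i-1}(\xi_{i+1}-e_i)\big].$$

The first two derivatives of $T_c^{-n}$ are $O(\kappa^n)$ and $O(\kappa^{2n})$. So the $i$th term and its Lipschitz constant are $O((\tau\kappa^3)^i)$. Thus $(\bar\xi_k,0)$ is an orbit on the graph with the required closeness to $w_k$. It has the same $u$, since $u$ is invariant.

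Finally, the tangent space of $\sigma(\cdot,u)$ at the limit is invariant under $\Psi_y'$. For small $\mathcal N$ it carries the $d$ eigenvalues near the unit circle, which proves the last assertion. □

For each $r$, $d$ and $\mathrm{pr}$, countably many neighborhoods $\mathcal N$ cover the fixed points whose center space is mapped bijectively onto $\mathbb R^d$ by $\mathrm{pr}$. It therefore suffices to treat the *reduced orbits* $c_k$, and we may choose $r$ according to the orbit. The case $d=0$ is now settled, without analyticity.

Fix one orbit with $d\ge1$, and fix $\mathrm{pr}$. Apply (O2), omit the parameter from the notation, and write $R(c)=c+V(c)$. There is one map $V$ for each $r$. Since (4) determines the Taylor coefficients of a center manifold, these maps share a formal series $\hat V$, each up to its order of smoothness. This series has no term of degree less than two.

**Lemma 2.** *Near $0$ we have $G(c)V(c)=v(c)$, where $v$ is analytic and independent of $r$, and $G$ is a $C^{r-1}$ matrix with $G(0)=I$. On $\{v=0\}$, $G$ coincides with an analytic matrix independent of $r$.*

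**Proof.** Take $y_*=0$. Put $D(y)=\Psi(y)-y$ and $K=\ker\mathrm{pr}$, and let $\Pi$ be the spectral projection whose kernel is the center space. The map $\Pi D'(0)$ is an isomorphism of $K$ onto the range of $\Pi$. Hence the equations $\mathrm{pr}\,\ell=c$ and $\Pi D(\ell)=0$ define an analytic function $\ell(c)$. Set $v=\mathrm{pr}\,D(\ell)$ and

$$S=\int_0^1\sigma'(c+sV(c))\,ds,\qquad N=\int_0^1D'(\ell+s(\sigma-\ell))\,ds.$$

Then $D(\sigma)=SV$, $D(\sigma)-D(\ell)=N(\sigma-\ell)$, and $\sigma-\ell\in K$. Applying $\Pi$ gives $\sigma-\ell=(\Pi N|_K)^{-1}\Pi SV$. Applying $\mathrm{pr}$ then gives $v=GV$, with

$$G=I-\mathrm{pr}\,N(\Pi N|_K)^{-1}\Pi S.$$

Since $\Pi S(0)=0$, we have $G(0)=I$.

Where $v=0$, we have $V=0$, $\sigma=\ell$, $N=D'(\ell)$ and $S=\sigma'$. By (4), the range of $\sigma'(c)$ is then the spectral subspace of $\Psi'(\ell(c))$ for the eigenvalues near 1. This subspace is analytic in $c$, and it determines $\sigma'(c)$ because $\mathrm{pr}\,\sigma'=I$. □

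### Step 3. Two model iterations

**Lemma 3.** *Let $P,Q$ be $C^1$ functions of $(x,z,\theta)$, with $x,z$ scalar. Consider either of the following systems, with integer exponents:*

$$x_+=x(1+x^eP),\qquad z_+=z+x^aQ,\qquad e\ge a\ge1; \tag{A}$$

$$x_+=x(1+\mu x^nP),\qquad z_+=z(1+\mu Q),\qquad \mu=x^az^b,\quad a,b\ge1,\ n\ge0. \tag{B}$$

*For (A), take the orbits tending to $0$ with $x_k\ne0$, such that $P\ne0$, $Q=0$ and $Q_z'\ne0$ at $(0,0,\theta)$. For (B), take those tending to $0$ with $x_kz_k\ne0$, such that $PQ\neq0$ at $(0,0,\theta)$. These sets of orbits are good.*

**Proof.** We start with a scalar estimate. Let $s_k$ be a bounded solution of $s_{k+1}=(1+\beta_k)s_k+g_k$, where the $\beta_k$ have a constant sign, $0<|\beta_k|\le1$ and $\sum|\beta_k|=\infty$. Then

$$|s_k|\le|s_l|\exp\Big(-\sum_{l\le i<k}|\beta_i|\Big)+\sup_{i\ge l}|g_i/\beta_i|\qquad(k\ge l). \tag{5}$$

For negative $\beta_k$, this follows by induction. For positive $\beta_k$, any excess of $|s_k|$ over the supremum would be multiplied by at least $1+\beta_i$ at each later step, contradicting boundedness.

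After (O1) and reflections, we have $x_k>0$, and also $z_k>0$ in (B). Convergence forces $P<0$ at the limit, and also $Q<0$ in (B). In (A), subtract $Q(0,0,\theta)$ from $Q$, so that $Q(0,0,\cdot)\equiv0$.

In (A), $x_{k+1}^{-e}-x_k^{-e}$ has a positive limit, so $x_k^e\asymp1/k$. In (B), we treat $\mu$ as a third variable, with the equation

$$\mu_+=\mu(1+\mu x^nP)^a(1+\mu Q)^b=\mu\big(1+\mu L(x,z,\mu,\theta)\big).$$

Here $L$ is $C^1$ and negative at the limit, so $\mu_k\asymp1/k$. If $n\ge1$, then $x_{k+1}^{-n}-x_k^{-n}\asymp1/k$, so $x_k^n\asymp1/\log k$.

Split the orbits into countably many sets on which these bounds are uniform for $k\ge k_0$, and on which $(x_k,z_k,\theta)$ stays in a small compact box where the sign conditions persist. On such a set, all variables tend to zero uniformly. For $z$ in (A), this follows from (5) with $g_k=x_k^aQ(x_k,0,\theta)=O(x_k^{a+1})$. In (B), it follows from (5) with $g_k=0$.

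Choose ordered variables $w^i$ and scales $h_k^i$ as follows.

| System | Variables $w^1,w^2,\dots$ | Scales $h_k^1,h_k^2,\dots$ |
|---|---|---|
| (A) | $z,\ \log x$ | $k^{-a/e},\ 1/k$ |
| (B), $n=0$ | $z,\ x,\ \log\mu$ | $1/k,\ 1/k,\ 1/k$ |
| (B), $n\ge1$ | $z,\ \log\mu,\ \log x$ | $1/k,\ 1/k,\ 1/(k\log k)$ |

Each scale tends to zero and has a divergent sum. Write $w_+^i=w^i+F^i(w,\theta)$. For a nonlogarithmic variable, $F^i$ is $x^aQ$, $\mu zQ$ or $\mu xP$. For a logarithmic one, it is $\log(1+x^eP)$, $\log(1+\mu L)$ or $\log(1+\mu x^nP)$. Differentiation gives the following bounds, uniformly on the segments that join two orbits at time $k$:

- $\partial F^i/\partial w^i$ has a constant sign and modulus $\asymp h_k^i$.
- All other partial derivatives of $F^i$, including those in $\theta$, are $O(h_k^i)$.
- These other derivatives are $o(h_k^i)$ if $w^i$ is not a logarithm, or if they are taken with respect to $w^j$ with $j>i$.

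For two orbits, the numbers $D_i=\sup_{k\ge k_0}|\Delta w_k^i|$ are finite. Put $\delta=\|\Delta w_{k_0}\|+\|\Delta\theta\|$. The mean value formula and (5) give

$$D_i\le C\delta+C\sum_{j<i}D_j+\varepsilon\sum_{j>i}D_j,$$

where $\varepsilon\to0$ as $k_0$ increases, while $C$ stays fixed. Successive substitution yields $\max D_i\le C'\delta+C'\varepsilon\max D_i$. Hence $\max D_i\le2C'\delta$ for large $k_0$.

For a nonlogarithmic variable, the forcing term in the equation of $\Delta w^i_k$ is now $o(h_k^i)\delta$. So (5) gives $|\Delta w_k^i|=o(1)\delta$, uniformly. When $\log x$ is a variable, $|\Delta x_k|\le Cx_k|\Delta\log x_k|=o(1)\delta$. Since $w_{k_0}$ is a differentiable function of the initial data, the lemma follows. □

### Step 4. Blowing up along an orbit

It remains to prove the following claim.

*For each fixed orbit, finitely many operations (O1)–(O4), which lose a number of derivatives independent of $r$, turn the reduced orbit into a constant orbit or into an orbit covered by Lemma 3.*

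This will prove (i). Indeed, we can then take $r$ large enough for the orbit. There are only countably many choices of $r$, $\mathrm{pr}$, $\mathcal N$ and of the operations used below, because the successive limits are appended to $\theta$.

A reduced orbit is either eventually zero or satisfies $\|c_{k+1}\|/\|c_k\|\to1$. The reduced orbits for two values of $r$ differ by a geometrically small sequence, so the alternative does not depend on $r$. We may assume the second case. By Lemma 2, $v\not\equiv0$, and $\hat V$ has a finite order $\nu\ge2$.

If $d=1$, division by $x^\nu$ gives the first equation of (A), with $e=\nu-1$. We add the equation $z_+=z-x^ez$, with $z_k\equiv0$, and the claim is proved.

Let $d=2$. Denote by $H$ the homogeneous part of degree $\nu$ of $\hat V$, and put $\Gamma(c)=\det(c,H(c))$. Then

$$\Gamma\text{ takes both signs or vanishes identically.} \tag{6}$$

To see this, note that the formal center manifold of $\Phi$ is also that of $\Psi$. Thus $\mathrm{id}+\hat V$ is the square of a formal map whose linear part $\Lambda$ has, by (3), the eigenvalues $1$ and $-1$. A map commutes with its square, so $H(\Lambda c)=\Lambda H(c)$. Hence $\Gamma(\Lambda c)=-\Gamma(c)$.

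**Lemma 4.** *Let $V$ be a planar $C^{\nu+1}$ map of order $\nu\ge2$, and let $c_k\to0$ be an orbit of $\mathrm{id}+V$ with $c_k\neq0$. Suppose that (6) holds, or that the orbit stays on one side of a line through $0$. Then $c_k/\|c_k\|$ converges to a zero of $\Gamma$.*

**Proof.** In polar coordinates, with a real angle whose increments tend to zero,

$$\varrho_{k+1}-\varrho_k=\varrho_k^\nu\big(\Gamma_0(\varphi_k)+O(\varrho_k)\big),\qquad \varphi_{k+1}-\varphi_k=\varrho_k^{\nu-1}\big(\Gamma(\varphi_k)+O(\varrho_k)\big).$$

The trigonometric polynomials $\Gamma_0$ and $\Gamma$ are not both zero.

Suppose that $\Gamma\not\equiv0$. If $\Gamma(\alpha)\neq0$, the levels $\alpha+2\pi\mathbb Z$ can eventually be crossed only in the direction given by the sign of $\Gamma(\alpha)$. So $\varphi_k$ is bounded under either hypothesis. It converges because such levels are dense. If its limit were not a zero of $\Gamma$, then $\sum\varrho_k^{\nu-1}$ would be finite, and $\log\varrho_k$ would be bounded.

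Suppose that $\Gamma\equiv0$. Let $I$ be a compact interval of positive length on which $\Gamma_0\ne0$. While $\varphi_k\in I+2\pi\mathbb Z$, the radius is monotone and $|\varphi_{k+1}-\varphi_k|\le C|\varrho_{k+1}-\varrho_k|$. Since $\varrho_k\to0$, these intervals can eventually not be traversed. Every open interval contains such an $I$, so $\varphi_k$ converges. □

Let $m$ be a greatest common divisor of the two components of the analytic germ $v$. Lemma 2 gives the following property.

**(P)** *We have $V=mW$, where $m$ is analytic and independent of $r$, and the components of $\hat W=\hat V/m$ are coprime. Along each analytic arc through $0$ in $\{m=0\}$, $W$ is analytic and independent of $r$.*

Coprimality has the same meaning for convergent and formal series, real or complex: in two variables, it says that the ideal generated has finite codimension. Since $r$ is arbitrary, (P) implies that a component of $W$ vanishes on such an arc as soon as the same component of $\hat W$ does.

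Write $c=(x,z)$, and exchange the coordinates if the limit direction is vertical. Then $t_k=z_k/x_k$ has a finite limit $t_*$. In the variables $(x,t)$, the displacement becomes

$$\Big(V_1,\ \frac{V_2-tV_1}{x+V_1}\Big)=\frac mx\Big(xW_1,\ \frac{W_2-tW_1}{1+V_1/x}\Big), \tag{7}$$

where all functions are evaluated at $(x,xt)$. Move $(0,t_*)$ to the origin by (O2). We check that this construction can be repeated.

First, the components of (7) are $O(x^\nu)$ and $x^{\nu-1}(\Gamma(1,t)+O(x))$. As $\Gamma(1,t_*)=0$, the new displacement has order at least two.

Second, $x_{k+1}/x_k\to1$. So the new orbit eventually stays on one side of the *exceptional line* $\{x=0\}$, and Lemma 4 applies to it. For the same reason, the new orbits for two values of $r$ still differ by a geometrically small sequence. In particular, $t_*$ does not depend on $r$.

Third, (P) persists. In $xW_1(x,xt)$ and $(W_2-tW_1)(x,xt)$, the coefficient of each power of $x$ is a polynomial in $t$ determined by $\hat W$. Formal and actual divisibility by powers of $x$ are therefore equivalent. Remove their largest common power $x^j$, and take $x^{j-1}m(x,xt)$ as the new $m$. Since $j$ is at least the order of $\hat W$, the new $m$ is divisible by $x^{\nu-1}$. No common factor remains, because the ideal $(\hat W_1,\hat W_2)$ contains a power of $x$. The new $W$ is polynomial on $\{x=0\}$. On any other arc of $\{m=0\}$ we have $V_1=0$, so the new $W$ is a bounded quotient of analytic functions independent of $r$, and is thus analytic.

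We obtain an infinite sequence of blow-ups. Any finite part of it can be carried out by (O1)–(O4) when $r$ is large. At each stage we again write $(x,z)$, $V$, $m$ and $W$.

### Step 5. Reaching the models

At each stage there is a unique formal vector field $X$ of order at least two with $\exp X=\mathrm{id}+\hat V$. Regarding $X$ as a derivation, we have

$$\hat V=\sum_{j\ge1}\frac{X^j(\mathrm{id})}{j!}=(I+M)X,\qquad M(0)=0, \tag{8}$$

for a formal matrix $M$. Hence $X=mY$, where $Y$ has coprime components and the same lowest-order term as $\hat W$. The pullback of $X$ by the next blow-up has order at least two, since $\Gamma(1,t_*)=0$, and its exponential is the lifted map. So the successive fields $Y$ are the strict transforms of the first one, up to units (factors that do not vanish at the origin).

We need one consequence of (8). Suppose that a coordinate $\zeta$ divides $m$ and that $\{\zeta=0\}$ is invariant under $Y$. Then $X\zeta$ lies in the ideal $(m\zeta)$, which $X$ preserves. By (8) and (P),

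$$\text{the $\zeta$-component of $W$ is divisible by $\zeta$.} \tag{9}$$

We now apply embedded resolution of plane curves and Seidenberg's theorem for formal vector fields [19, 6]. Along any infinite sequence of blow-ups, each centered on the last exceptional line, the following hold at all late stages.

- The total transform of a given curve, together with the exceptional lines, has normal crossings.
- The last exceptional line is invariant under $Y$, and either $Y(0)\ne0$ or $Y$ has a *simple* singularity.

A simple singularity has a nonnilpotent linear part and exactly two formal invariant curves, which are smooth and transverse. When it is blown up, the singular points on the new line are the two tangent directions of these curves.

At a late stage, after absorbing a unit into $W$ and $Y$, we thus have $m=x^a(z-g(x))^b$, with $a\ge1$, $b\ge0$, $g$ analytic and $g(0)=0$.

The case $Y(0)\ne0$ cannot occur. By (9), we would have $W_1=O(x)$ and $W_2(0)\ne0$. The map is tangent to the identity and fixes the curves $\{m=0\}$ pointwise, so the orbit does not cross them, and $m(c_k)$ eventually has a constant sign. Convergence of $z_k$ would then give $\sum|m(c_k)|<\infty$. This is incompatible with $x_{k+1}=x_k(1+O(m(c_k)))\to0$.

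All late singularities are therefore simple, and two cases remain.

*Case 1: some late limit direction is vertical.* At the next stage, both axes are exceptional lines, and both are invariant. By (9),

$$x_+=x(1+\mu P),\qquad z_+=z(1+\mu Q),\qquad \mu=x^az^b,\quad a,b\ge1,$$

with $(P(0),Q(0))\ne0$. The orbit avoids the axes, which consist of fixed points. By symmetry we may assume $x_k,z_k>0$ and $Q(0)\neq0$. Then $Q(0)<0$ and $\sum\mu_k=\infty$.

If $P(0)\ne0$, this is (B) with $n=0$. Otherwise, coprimality gives $P=x^nP_1+zP_2$, with $1\le n<\infty$ and $P_1(0)\ne0$. The variable $\tilde z=z/x^n$ satisfies $\tilde z_+=\tilde z\,(1+\mu(Q(0)+o(1)))$, so $\tilde z_k\to0$. Since $P=x^n(P_1+\tilde zP_2)$, the system in $(x,\tilde z)$ is of type (B).

*Case 2: no late limit direction is vertical.* The blow-ups then follow the second formal invariant curve, $\zeta:=z-\hat g(x)=0$. Write $Y=x\hat P\,\partial_x+\zeta\hat Q\,\partial_\zeta$. By coprimality, $\hat P(x,0)$ has a finite order $n$.

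After $j$ more blow-ups, $\hat P$ becomes $\hat P(x,x^j\zeta)$, and $\hat Q(0)$ becomes $\hat Q(0)-j\hat P(0)$. For large $j$, therefore, $\hat P$ is $x^n$ times a unit and $\hat Q$ is a unit. We may also assume that $b=0$ or $g=\hat g$, since distinct curves are separated by finitely many blow-ups.

By (8), $\hat V_1$ is $mx^{n+1}$ times a unit. The divisibility observation made after (7) gives the same for the actual map:

$$V_1=x^{a+n+1}(z-g(x))^bP,\qquad P(0)\ne0.$$

If $b=0$, then $V_2=x^aW_2$, with $W_2(0)=0$ and $\partial_zW_2(0)\ne0$. This is (A), with $e=a+n$.

If $b\ge1$, the curve $z=g(x)$ solves the equation $\partial_z^{b-1}(V_1/x^{a+n+1})=0$, whose derivative in $z$ is nonzero at the origin. By the implicit function theorem, $g$ belongs to one of countably many local families $g(x,\theta)$, as smooth as this equation. So $\zeta=z-g(x,\theta)$ is a legitimate substitution (O3). It replaces $V_2$ by $V_2-V_1\int_0^1g'(x+sV_1)\,ds$, which preserves (P). By (9), the new second component is $m\zeta Q$, with $Q(0)\ne0$. This is (B).

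The claim, and with it Proposition 1, is proved. □

Exceptional parameters cannot be avoided. In Fischer's example $y_k(u)=ue^{-ku^2}$, quoted in [11], the map $\Phi(y,u)=ye^{-u^2}$ is analytic and (3) holds everywhere. The derivatives have the wrong limit at the single point $u=0$.

The next result shows that neither (3) nor analyticity can be dropped.

**Proposition 2.** *Let $A$ be a real $q\times q$ matrix.*

*(i) If $A$ violates (3), there are an analytic map $\Phi$ on $\mathbb R^q\times\mathbb R$ and a constant $y_0$ such that $y_k\to0$ uniformly, and such that, for every $u$, $\Phi_y'(0,u)=A$ and $\|y_k'(u)\|\to\infty$.*

*(ii) If $A$ has an eigenvalue of modulus one, there are a $C^\infty$ map $\Phi$ and a constant $y_0$ such that $y_k\to0$ uniformly, and such that, for every $u$, $\Phi_y'(0,u)=A$ and $\{y_k'(u)\}$ is unbounded.*

**Proof.** It is enough to construct the iteration on an invariant subspace of $A$. One extends it by adding to $Ay$ its nonlinear part, composed with a linear projection onto that subspace.

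(i) The matrix $A$ has an invariant plane on which it is similar to a rotation (possibly $\pm I$), or to $\pm\begin{pmatrix}1&1\\0&1\end{pmatrix}$.

For a rotation of angle $\alpha$, identify the plane with $\mathbb C$ and take

$$\Phi(y,u)=e^{i(\alpha+u|y|^2)}(1+|y|^4)^{-1/4}\,y,\qquad y_0=1.$$

Then $|y_k|=(k+1)^{-1/4}$, and $|y_k'|=|y_k|\sum_{j=1}^kj^{-1/2}\sim2k^{1/4}$.

For the Jordan block, put $h=x^4/4+z^2/2$. Let $\Phi(\cdot,u)$ be the time-one map of

$$\dot x=(1+uh)z-h^2x,\qquad \dot z=-(1+uh)x^3-2h^2z.$$

Since $h$ decreases along solutions, $\Phi$ is defined everywhere. It is analytic and has the required linear part. Let $(C,S)$ be a periodic solution of $C'=S$, $S'=-C^3$ on the curve $h=1$. In the coordinates $(x,z)=(\varrho C(\varphi),\varrho^2S(\varphi))$, the equations read

$$\dot\varrho=-\varrho^9,\qquad\dot\varphi=\varrho+u\varrho^5.$$

Starting from $\varrho=1$, $\varphi=0$, we get $\varrho_k=(1+8k)^{-1/8}$ and $\partial_u\varphi_k\asymp k^{3/8}$. As $(C',S')$ never vanishes, $\|y_k'\|$ is at least a positive multiple of $\varrho_k^2\,\partial_u\varphi_k\asymp k^{1/8}$. The map $\Phi$ is odd in $y$, so $-\Phi$ handles the other sign.

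(ii) By (i), only the scalar cases $A=\pm1$ remain. Let $\chi$ be smooth, supported in $(1,2)$, and equal to 1 on an interval. Define a function odd in $x$ by

$$h(x,u)=x+\varepsilon\sum_{n\ge1}2^{-n}\chi(2^nx)\sin(4^nu)\qquad(x\ge0),$$

with $\varepsilon>0$ so small that $\frac12\le h_x'\le\frac32$ for $x\neq0$. Put $g(x)=x(1-e^{-1/x^2})$, and define $\Phi$ by $\Phi(h(x,u),u)=\pm h(g(x),u)$.

Every derivative of $h$, and of its inverse in $x$, is bounded near $x=0$ by a power of $1/|x|$. Since $g(x)-x$ is flat at $0$, the function $\Phi(y,u)\mp y$ is $C^\infty$ and flat along $y=0$.

With $y_0=1$, we have $y_k=(\pm1)^kh(x_k,u)$, where $x_k=g^k(1)$ decreases to $0$ and $x_{k+1}/x_k\to1$. For each large $n$, some $k$ thus satisfies $\chi(2^nx_k)=1$, and then $|y_k'(u)|=\varepsilon2^n|\cos4^nu|$. This is unbounded, because $\cos4t$ is close to 1 whenever $\cos t$ is close to 0. □

## 3 Application to the Gradient and Levenberg–Marquardt Methods

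A double eigenvalue $\pm1$ is unsafe in general, because the iterates can spiral. A gradient structure prevents this.

**Proposition 3.** *Let $y_0$ be differentiable. Conclusions (i) and (ii) of Proposition 1 hold in each of the following situations.*

*(a) $\Phi=y-\gamma\nabla_yf(y,u)$, with $f$ analytic and $\gamma>0$ fixed. The set $E$ consists of the $u$ for which the iterates converge, in the domain of $f$, to a point where the eigenvalues $0$ and $2/\gamma$ of $\nabla_y^2f$ have total multiplicity at most two.*

*(b) $\Phi=y-(J^\top J+\lambda I)^{-1}J^\top F(y,u)$, with $F$ analytic, $J=F_y'$, and $\lambda>0$ fixed. The set $E$ consists of the $u$ for which the iterates converge to a zero of $F(\cdot,u)$ where $\dim\ker J\le2$.*

**Proof.** In the proof of Proposition 1, condition (3) served only to ensure three facts: $d\le2$; $A^2=I$ on the center space; and (6), when $d=2$ and $\hat V\ne0$. The first two hold here, because $A$ is the symmetric matrix $I-\gamma\nabla_y^2f$ or $\lambda(J^\top J+\lambda I)^{-1}$. It remains to check (6) for a double eigenvalue.

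Fix $u$. In both situations there is, near $y_*$, an identity

$$M(y)(\Psi(y)-y)=\nabla\phi(y),$$

where the bilinear form of $M(y_*)$ is symmetric and definite on the center plane.

In (a), take $M=-\Phi'/\gamma$ and $\phi=f+f\circ\Phi-\frac\gamma2\|\nabla f\|^2$. Both sides then equal $\Phi'(\nabla f+\nabla f\circ\Phi)$.

In (b), write $\Psi(y)-y=(I+\bar A)(\Phi(y)-y)$, where $\bar A$ is the mean of $\Phi'$ on the segment $[y,\Phi(y)]$. Take $M=-(J^\top J+\lambda I)(I+\bar A)^{-1}$ and $\phi=\frac12\|F\|^2$.

With $S$ as in Lemma 2, we obtain

$$\nabla(\phi\circ\sigma)=\sigma'^\top M(\sigma)SV=(M_0+o(1))V,$$

where $M_0$ is symmetric and definite. So $M_0H$ is the gradient of a homogeneous polynomial. A linear change of coordinates, which does not affect (6), makes $M_0=\pm I$. On the unit circle, $\pm\Gamma$ is then the angular derivative of that polynomial. It has mean zero, which proves (6). □

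In particular, for the gradient method on an analytic function of two variables $y$ and any number of parameters, no assumption on the Hessian is needed. Outside a thin set, convergence of the iterates implies convergence of their derivatives. We do not know whether the bound on the multiplicity in (a) can be removed in higher dimension.

## 4 Implementation Issues

The results apply to the unmodified program, in either the direct or the reverse mode. The center manifolds and blow-ups belong only to the proof. However, two shortcuts that are valid under (2), and are discussed in [11, Section 4], can fail under (3).

The first is to linearize the fixed point equation. For $\Phi(y,u)=y-(y-u)^3$, this gives $0\cdot y_*'(u)=0$, which carries no information. Automatic differentiation gives instead, with $e_k=y_k-u$,

$$y_k'-1=(y_0'-1)\prod_{i<k}(1-3e_i^2).$$

If $0<|e_0|<1$, then $e_k^2\sim1/(2k)$, and $y_k'$ tends to the correct value 1.

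The second shortcut is to restart from a computed solution, treated as a constant. In the same example, an exact restart has $e_0=0$ and gives $y_k'=0$ for all $k$: it places the current parameter in the exceptional set. A restart with a small error $e_0$ gives $0\le y_k'\le3ke_0^2$. The derivatives then need at least of the order of $e_0^{-2}$ iterations, so a more accurate starting point delays their convergence.

Finally, Proposition 1 is asymptotic and supplies no stopping test. The map

$$(x,z)\mapsto\big(x(1-xz^2),\,-z(1-z^2)\big)$$

satisfies (3) at the origin. From a small positive starting point it gives $z_k^2\sim1/(2k)$ and $x_k\sim2/\log k$. Any useful bound on the number of iterations therefore requires information beyond the Jacobian at the limit.
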